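# What Is Evidence Worth to an Investor Who Reports Repeatedly?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what hard evidence is worth to the investor of Gao and Lu (2024) when she can trade, report and unwind $T$ times on the same information. Trades have no price impact, and in the baseline model no outside news arrives during the $T$ rounds. We compare her best equilibrium profit in three regimes. With indivisible evidence, as in the original model, the profit is bounded in $T$. With no evidence, it tends to infinity exactly when her valuation is unbounded on both sides, so evidence can hurt her. We determine this profit within a universal factor for every $T$. Divided by $\sqrt T$, it converges to the standard deviation of the largest normal law that her valuation dominates in convex order. When her additional evidence can be released in pieces, the profit is asymptotic to an explicit multiple of $\sqrt T$. For an investor known to hold a single signal, the two constants are the infimum and the average of one function, and they agree only if the signal is normal.

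## 1 Introduction

Activist investors often publish a series of reports on one target and can adjust their positions between reports. Some reports contain documents and others contain only opinion. Gao and Lu (2024) identify what separates such an investor from the manager of Dye (1985). She chooses her side before she speaks, so she earns the absolute price change that her report causes. Their main model has one report, and that report is verifiable. With many reports she earns the total variation of the price path. How much can she then extract from a fixed stock of information, and does it help her to be able to prove what she knows?

We keep their information structure. The investor may learn an initial signal $r>0$ and, if so, may also learn an additional signal $x$. The firm is worth $rx$. She has $T$ rounds and is always free to make unverifiable statements. We compare three regimes: she has no evidence, she has indivisible evidence of each signal she has learned, or she can also release the evidence on $x$ in pieces. In the baseline, all positions are closed before any outside news arrives.

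To fix ideas, suppose she is known to observe a normally distributed firm value. Publishing proof of it earns her the absolute surprise. Suppose instead that she has no proof. She can privately split the surprise into $T$ independent, identically distributed normal pieces and announce the sign of one piece each day. The price moves by the same amount whichever sign she announces, so she has no reason to lie. Her expected profit is $\sqrt T$ times that from the proof.

Our first result is that an investor with indivisible proof cannot do this. Her equilibrium profit is bounded in $T$, and with a single signal the extra rounds are worth exactly nothing. If talk could move the price back and forth, she would talk it away from the truth and then publish her proof. The market anticipates this.

Our second result values talk for every distribution in the model. Define the implied volatility of her valuation at quantile $u$ as the standard deviation of the normal law with the same expected surprise in its top $u$ fraction. Her best profit from talk, divided by $\sqrt T$, converges to the *infimum* of this function. We also give bounds, within a universal factor, that hold for every $T$. These cover thin tails, where the infimum is zero.

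Our third result is that divisible evidence yields a profit of order $\sqrt T$, with a constant proportional to the *average* implied volatility of $x$. The value of verifiability is therefore not monotone. When $x$ is unbounded on both sides and $T$ is large, indivisible evidence gives the lowest best-equilibrium profit of the three regimes.

Finally, we allow the firm's value to leak before the last position is closed, as Gao and Lu do. The two evidence regimes keep their orders of growth, and talk still earns order $\sqrt T$ if implied volatility is bounded away from zero. Talk has no effect on prices, however, if the investor can open a new position after her last report and bet on the leak.

### 1.1 Related Literature

The closest work is Gao and Lu (2024), whose information structure and trading technology we adopt. Their conclusion notes that an investor who can trade again may release $r$ and $x$ separately, and it refers to a supplementary appendix on that possibility, which we have not seen. Our question concerns many rounds and the comparison across evidence regimes. Unverifiable communication by traders is studied by Benabou and Laroque (1992), van Bommel (2003) and Schmidt (2020). The last of these links credibility to short horizons, as does Part 2 of our Proposition 4.

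A sender who could commit would choose the price martingale with the largest expected variation. Mertens and Zamir (1977) found the asymptotics of this problem for two states, and De Meyer (2010) found them for general distributions. Ely, Frankel and Kamenica (2015) use the same objective to model surprise. The average in our Proposition 3 is De Meyer's constant, and our proof of the corresponding martingale bound uses the duality of De Meyer (1998, 2010). What we add there is the equilibrium analysis under uncertain information endowment. That rich evidence can replace commitment is a theme of Ali, Kleiner and Zhang (2024), and Hörner and Skrzypacz (2016) show that a seller of information gains from releasing it gradually.

Without evidence, the investor must be indifferent among all the report sequences she uses. This is the principle of Chakraborty and Harbaugh (2010) and Lipnowski and Ravid (2020). Duraj and He (2019) study multi-round talk with payoffs that depend on belief changes, for a benevolent sender. In our setting, indifference turns the Mertens–Zamir problem into one about martingales whose variation is the same on every path. To our knowledge this problem has not been solved before.

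Section 2 sets out the model and Section 3 states the main results. Section 4 draws implications, Section 5 adds outside news, and Section 6 concludes. All proofs are in the Appendix.

## 2 Model

**Information Structure:** The firm is worth $\theta=rx$. The variables $r>0$ and $x$ are independent, with finite variances and means $r_0$ and $\mu_0>0$, and $x$ has a density. The investor learns $r$ with probability $\alpha\in(0,1]$. If she does, she learns $x$ with probability $\beta\in(0,1]$. These events are independent of $(r,x)$. She is accordingly *uninformed*, *partially informed* or *informed*, and her valuation $v$ is $r_0\mu_0$, $r\mu_0$ or $rx$. In the *single-signal case*, $\alpha=1$, $r\equiv1$, and $r$ counts as disclosed before round 1.

**Reports:** Each report contains a *word*, a positive integer that any type can send. The evidence that may accompany it depends on the regime.

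- *Talk.* There is no evidence.
- *Indivisible evidence.* An investor who knows $r$ may disclose it, once, in any round. An informed investor may disclose $x$ in that round or later.
- *Divisible evidence.* In addition, from the round in which she discloses $r$, an informed investor may prove any true statement "$x\in B$", where $B$ is a finite union of closed intervals, possibly unbounded.

No type can prove that she lacks information.

**Trading:** Positions are unobserved and do not move prices. The initial price is $P_0=r_0\mu_0$. Each round $t=1,\dots,T$, with $T\ge2$, runs as follows.

- The investor takes a position in $[-1,1]$ at price $P_{t-1}$.
- She issues a report. Given the history $h_t$ of reports, the market sets $P_t=E[\theta\mid h_t]=E[v\mid h_t]$.
- She closes the position at $P_t$.

She knows how the market will price her next report, so she takes the matching side. With $\Delta_t=P_t-P_{t-1}$ and $A_t=\sum_{j\le t}|\Delta_j|$, her profit is $A_T$.

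**Definition 1.** $\Pi_T^{\rm talk}$, $\Pi_T^{\rm ind}$ and $\Pi_T^{\rm div}$ are the suprema of her expected profit over the perfect Bayesian equilibria of the three regimes.

We use no refinement. Our upper bounds rely on only three properties of equilibrium. The realized report sequence is almost surely optimal for the realized type, $P_t=E[v\mid h_t]$ almost surely, and the price is $rx$ whenever $r$ and $x$ have been disclosed.

## 3 Equilibrium

### 3.1 Preliminary Analysis

A martingale can always fail to rise. Some type therefore sees the price fall monotonically toward her valuation, and she must be content with that path.

**Lemma 1.** *Fix an equilibrium in any regime and $0\le j<T$. For almost every history $h_j$ there are types $\omega^-$ and $\omega^+$, both able to produce $h_j$, such that no continuation available to $\omega^-$ earns more than $P_j-v(\omega^-)$, and none available to $\omega^+$ earns more than $v(\omega^+)-P_j$.*

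To state the results, let $X$ have quantile function $Q_X$ and let $Z$ be standard normal. For $0<u<1$ define
$$H_X(u)=\int_{1-u}^1\big(Q_X(y)-EX\big)\,dy,\qquad \sigma_X(u)=\frac{H_X(u)}{H_Z(u)} .$$
We call $\sigma_X(u)$ the *implied volatility* of $X$ at quantile $u$. It is constant exactly when $X$ is normal. Its infimum is the largest $c$ such that $X-EX$ is a mean-preserving spread of $cZ$.

### 3.2 Main Results

**Proposition 1.** *With indivisible evidence an equilibrium exists, and the following hold for every $T$.*

1. *$\Pi_T^{\rm ind}\le r_0\mu_0+14\,{\rm sd}(v)$.*
2. *In the single-signal case, the investor earns $|v-P_0|$ almost surely in every equilibrium. Hence $\Pi_T^{\rm ind}=\beta E|x-\mu_0|$.*

To see why, consider the type $\omega^-$ at the start of the game. If she is informed, words cannot raise the price before the last round, since she would use them and then disclose. If she is not informed, her valuation is positive, and Lemma 1 caps the profit from words at $P_0$. A similar argument applies again once $r$ is disclosed.

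Without evidence, talking the price up and then refuting oneself with a proof is no longer possible. Define
$$e(u)=\frac{\min\{H_v(u),H_v(1-u)\}}{u}\quad(0<u\le\tfrac12),\qquad R_T=\min_{k\in\{1,\dots,T\}}\sqrt{T/k}\;e(2^{-k}).$$
Thus $e(u)$ is the mean surprise in the weaker of the two tails of probability $u$. It is positive and nonincreasing.

**Proposition 2.** *In the talk regime:*

1. *$\tfrac12R_T\le\Pi_T^{\rm talk}\le22R_T$ for every $T$.*
2. *$\displaystyle\lim_{T\to\infty}\Pi_T^{\rm talk}/\sqrt T=\inf_{0<u<1}\sigma_v(u)$.*
3. *$\displaystyle\lim_{T\to\infty}\Pi_T^{\rm talk}=\min\{P_0-\operatorname{ess\,inf}v,\ \operatorname{ess\,sup}v-P_0\}\in(0,\infty]$.*

*All three lower bounds come from equilibria in which the price is a simple random walk.*

The intuition for Part 2 is as follows. Every path that is used must have the same variation $C$. By the Cauchy–Schwarz inequality, every such path has quadratic variation at least $C^2/T$. The final price is then, approximately, at least as dispersed as a normal variable with that variance. It also cannot be more dispersed than $v$. A single quantile with low implied volatility therefore limits the whole campaign.

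**Proposition 3.** *With divisible evidence,*
$$\lim_{T\to\infty}\frac{\Pi_T^{\rm div}}{\sqrt T}=\alpha\beta r_0\int_0^1\sigma_x(u)\,du .$$

Divisible evidence lets the market assign each value of $x$ its own sequence of statements. Other types cannot copy that sequence, so indifference is no longer needed. The argument behind Proposition 1 still applies until the first statement about $x$. Only the informed investor therefore contributes to the leading term, which explains the factor $\alpha\beta$.

## 4 Empirical Implications

The comparisons below concern best equilibria. The talk regime also has an equilibrium in which reports are ignored.

**Corollary 1.**

1. *If $x$ is unbounded above and below, then $\Pi_T^{\rm talk}-\Pi_T^{\rm ind}\to\infty$.*
2. *In the single-signal case with normal $x$, $\Pi_T^{\rm talk}\ge\sqrt T\,\Pi_T^{\rm ind}$ for every $T$.*
3. *Suppose that $-\ln\Pr(v-P_0>y)$ and $-\ln\Pr(v-P_0<-y)$ are both of order $y^a$ as $y\to\infty$, with $a\ge2$. Then $\Pi_T^{\rm talk}$ is of order $T^{1/a}$.*

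Part 2 shows that evidence can hurt with as few as two rounds. It holds for every $\beta>0$, so even a small chance of holding proof is enough. The model thus associates long runs of price reversals with claims that cannot be settled by one document.

Part 3 shows that the return to frequent reporting depends on extreme outcomes. By Proposition 2, the thinner tail is the one that matters. If firm value is nonnegative, talk never earns more than the initial price, however large the upside.

**Corollary 2.**

1. *In the single-signal case with $\beta=1$,*
$$\frac{\Pi_T^{\rm talk}}{\Pi_T^{\rm div}}\to\frac{\inf_u\sigma_x(u)}{\int_0^1\sigma_x(u)\,du}\le1,$$
*with equality if and only if $x$ is normal.*
2. *If $x$ is normal, then $\lim_T\Pi_T^{\rm talk}/\Pi_T^{\rm div}\ge1$ for all $\alpha$, $\beta$ and distributions of $r$.*

Normality is therefore not an innocuous assumption here. For an investor known to hold a single signal, it is the only case in which divisible evidence adds nothing to the leading term of her profit.

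## 5 Extension

Suppose that $\theta$ leaks with probability $q\in(0,1)$ after the last report. We consider two timings.

- *Early leak.* As in Gao and Lu, the leak occurs before the last position is closed. The investor's expected profit is $A_{T-1}+|(1-q)P_T+qv-P_{T-1}|$.
- *Late leak.* She closes at $P_T$ and can then open one more position, which is settled at $\theta$ if the leak occurs and at $P_T$ otherwise. Her expected profit is $A_T+q|v-P_T|$.

**Proposition 4.**

1. *With an early leak, $\Pi_T^{\rm ind}\le r_0\mu_0+15\,{\rm sd}(v)$ and Proposition 3 is unchanged. If $\inf_u\sigma_v(u)>0$, then $\Pi_T^{\rm talk}/\sqrt T$ stays between two positive constants.*
2. *With a late leak, the price never moves before the leak in any equilibrium of the talk regime.*

The chance of being contradicted thus does not remove the advantage of having no evidence, provided implied volatility is bounded away from zero. The equilibrium that we construct makes the last report honest about which side of a threshold $v$ lies on, while the earlier reports remain noisy. The ability to wait for the truth is different. Like a proof, it rewards the investor for leaving the price in the wrong place.

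## 6 Conclusions

For an investor paid by price movements, the ability to prove her information can destroy the credibility of her other statements. Indivisible evidence bounds her profit. Talk earns $\sqrt T$ times the lowest implied volatility of her valuation, up to smaller terms. Divisible evidence earns $\alpha\beta r_0\sqrt T$ times the average implied volatility of the additional signal.

The analysis has several limitations. First, we ignore price impact and trading costs, which matter when each price move is small. Second, the talk equilibria rely on the investor's indifference. Third, our proofs of the upper bounds with evidence use the assumption $r>0$. Finally, we find only the order of the talk profit, and not its leading constant, under an early leak and for $a>2$ in Corollary 1.

## Appendix

Write $X\preceq Y$ for the convex order, and $S_n=\xi_1+\dots+\xi_n$ for a sum of independent fair signs. We use four standard facts.

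**(F1)** $H_X(u)$ is the maximum of $E[(X-EX)L]$ over random variables $0\le L\le1$ with $EL=u$. Hence $H_X$ is concave and nonnegative, $H_{X+Y}\le H_X+H_Y$, $H_{-X}(u)=H_X(1-u)$, and $H_X(u)\le{\rm sd}(X)\sqrt{u(1-u)}$. If $Ee^{\lambda X}\le e^{\lambda^2c^2/2}$ for all real $\lambda$, Jensen's inequality gives $H_X(u)\le cu\sqrt{2\ln(1/u)}$. Also $H_Z(u)=\phi(\Phi^{-1}(u))\sim u\sqrt{2\ln(1/u)}$ as $u\to0$.

**(F2)** For integrable $X$ and $Y$ with equal means, the following are equivalent: $X\preceq Y$; $H_X\le H_Y$; some coupling satisfies $E[Y\mid X]=X$ (Strassen 1965; Shaked and Shanthikumar 2007, Section 3.A).

**(F3)** A square-integrable martingale $(M_t)_{t\le T}$ with $M_0=0$ has the law of $(W_{\tau_t})_{t\le T}$, where $W$ is a Brownian motion and $0=\tau_0\le\dots\le\tau_T$ are integrable stopping times (Skorokhod embedding; Hall and Heyde 1980, Appendix I).

**(F4)** For each $T$, let $N_T$ be a sum of $T$ martingale differences that are bounded by 3 and have conditional variance 1. Then $N_T/\sqrt T\to Z$ in law (Hall and Heyde 1980, Chapter 3). Since the second moments agree, the quantile functions converge in $L^2(0,1)$.

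### Proof of Lemma 1

Put $P_{T+1}=v$ and $\pi_t=\Pr(P_t\ge P_{t+1}\ge\dots\ge P_{T+1}\mid h_t)$. A variable with conditional mean zero is nonpositive with positive conditional probability. Hence $\pi_T>0$ almost surely, and by backward induction
$$\pi_t=E[1\{P_{t+1}\le P_t\}\,\pi_{t+1}\mid h_t]>0\quad\text{almost surely}.$$
So for almost every $h_j$, some type $\omega^-$ has an optimal report sequence that extends $h_j$ and satisfies $P_j\ge\dots\ge P_T\ge v(\omega^-)$. She can be chosen outside any given null set of types. Her continuation earns $P_j-P_T\le P_j-v(\omega^-)$, and by optimality no other continuation earns more. The argument for $\omega^+$ is symmetric. ∎

### Proof of Proposition 1

Steps 1–3 cover both evidence regimes.

#### Step 1: A family of equilibria

Fix $0\le n\le T-2$, with $n=0$ if evidence is indivisible. Cut the line into $2^n$ consecutive intervals, each containing $x$ with probability $2^{-n}$. Label them with the elements of $\{-1,1\}^n$ so that the sum of the label is nondecreasing from left to right. The label $(\xi_1,\dots,\xi_n)$ of the interval containing $x$ consists of independent fair signs, and $S_n$ is nondecreasing in $x$.

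Give each type a script in which the word is always 1.

- The uninformed type presents no evidence.
- The partially informed type discloses $r$ in round 1.
- The informed type discloses $r$ in round 1. In round $j+1$, for $1\le j\le n$, she proves that $x$ lies in the union of the closed intervals whose labels begin with $\xi_1,\dots,\xi_j$. She discloses $x$ in round $n+2$. If $x$ is a cut point, she follows the better of her two scripts.

Prices on the scripts follow Bayes' rule, so every script ends at the type's valuation.

At any other history, let $J$ be the convex hull of the valuations of the informed types who can produce it, with signals ranging over their supports. Set the price at the point of $J$ nearest to the previous price. This point exists: before $r$ is disclosed the previous price is $P_0\in J$, and afterwards $J$ is closed. The market holds a belief on those informed types with this mean, and it expects them to disclose everything in the next round. The interval $J$ contains the valuation of every type who can produce the history.

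Suppose a type leaves her script in round $t$. From then on, each price lies between its predecessor and her valuation. Indeed, the price does not move if she follows the script of a less informed type, and otherwise it is projected onto an interval containing $v$. She therefore earns at most $|v-P_{t-1}|$ from round $t$ on. Her script earns at least this much, by the triangle inequality.

The same bound shows that immediate full disclosure is optimal for an informed type off her script. Any other type off her script can affect prices only through whether and when she discloses $r$, so she has a best reply. This is an equilibrium.

#### Step 2: What words can do

Fix any equilibrium. Call a continuation *quiet* if it adds no evidence. Let $h_j$ and $\omega^\pm$ be as in Lemma 1.

If $\omega^-$ is informed, no quiet continuation raises the price in a round $t\le T-1$. Otherwise she could follow it through round $t$ and then disclose everything. The price would travel from $P_j$ to $v(\omega^-)$ with at least one rise, earning her more than $P_j-v(\omega^-)$. Likewise, if $\omega^+$ is informed, no quiet continuation lowers the price in a round $t\le T-1$.

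At $j=0$, either $\omega^-$ is informed or $v(\omega^-)>0$. Hence:

(a) Through round $T-1$, every quiet path from the start is nonincreasing or has variation at most $P_0$.

Now suppose that $r$ has been disclosed in $h_j$. If neither $\omega^-$ nor $\omega^+$ is informed, both have valuation $r\mu_0$. Quiet continuations then earn at most $\min\{P_j-r\mu_0,\ r\mu_0-P_j\}\le0$. Hence, in all cases:

(b) For almost every such $h_j$, every quiet continuation is monotone through round $T-1$.

#### Step 3: The profit up to the first evidence on $x$

Let $t_r$ be the round in which $r$ is disclosed, and let $t_x\ge t_r$ be the first round with evidence on $x$. Set either equal to $T$ if the event never occurs. Let $M=\max_t|P_t-P_0|$.

By (a), the rounds before $t_r$ contribute at most $P_0+M$ to the profit. By (b), the rounds strictly between $t_r$ and $t_x$ contribute at most $2M$. Rounds $t_r$ and $t_x$ contribute at most $2M$ each. Doob's inequality gives $EM\le2\,{\rm sd}(v)$, so
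$$EA_{t_x}\le P_0+14\,{\rm sd}(v).\tag{1}$$
With indivisible evidence the price is constant after $t_x$. This proves Part 1.

#### Step 4: The single-signal case

At $j=0$, the type $\omega^-$ is informed or has valuation $P_0$. In both cases no quiet path rises before round $T$. By symmetry none falls. The realized price therefore moves at most once, and $A_T=|P_T-P_0|$.

Every type can secure $|v-P_0|$, so $A_T\ge|v-P_0|$ almost surely. Jensen's inequality gives $E|P_T-P_0|\le E|v-P_0|$. Hence equality holds almost surely. ∎

### Proof of Proposition 2

All types have the same options and the same payoffs. In any equilibrium, therefore, $A_T$ equals a constant $C$ almost surely.

#### Step 1: Random-walk equilibria

We claim that, for $\delta\ge0$,
$$\delta S_T\preceq v-P_0\quad\Longrightarrow\quad\Pi_T^{\rm talk}\ge\delta T.\tag{2}$$
By (F2), couple $S_T$ and $v$ so that $E[v\mid S_T]=P_0+\delta S_T$. Given $S_T$, draw $(\xi_1,\dots,\xi_T)$ uniformly among the sequences with that sum, independently of $v$.

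The investor draws the signs from their conditional law given her valuation. In round $t$ she sends a random odd word if $\xi_t=1$ and a random even word otherwise, each with full support. Every history is then on the equilibrium path, and $P_t=P_0+\delta S_t$. Every report sequence earns $\delta T$, which proves (2).

By symmetry of $S_T$, the hypothesis of (2) is equivalent to $\delta H_{S_T}(u)/u\le e(u)$ for all $u\le\frac12$. By (F1),
$$H_{S_T}(u)/u\le\min\{T,\sqrt{2T\ln(1/u)}\}.\tag{3}$$

#### Step 2: The lower bounds

For Part 1, take $\delta=R_T/(2T)$. If $2^{-k-1}<u\le2^{-k}$ with $1\le k\le T$, then (3) is at most $2\sqrt{Tk}$, and
$$2\delta\sqrt{Tk}=R_T\sqrt{k/T}\le e(2^{-k})\le e(u).$$
If $u\le2^{-T}$, then $\delta T\le R_T\le e(2^{-T})\le e(u)$. So (2) applies.

For Part 2, let $\kappa=\inf_u\sigma_v(u)$ and fix $\lambda\in(0,1)$. By (3) and the asymptotics of $H_Z$, there is $u_1>0$ such that $\lambda H_{S_T/\sqrt T}\le H_Z$ on $(0,u_1]$ for all $T$. By (F4), $H_{S_T/\sqrt T}\to H_Z$ uniformly, so the inequality also holds on $[u_1,\frac12]$ for large $T$. Then $\lambda\kappa S_T/\sqrt T\preceq\kappa Z\preceq v-P_0$, and (2) gives $\Pi_T^{\rm talk}\ge\lambda\kappa\sqrt T$.

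For Part 3, the claimed limit is $e(0+)$. Fix $0<c<e(0+)$, choose $u_1$ with $e(u_1)\ge c$, and take $\delta=c/T$. The first bound in (3) handles $u\le u_1$. The second handles $u_1\le u\le\frac12$ for large $T$. Thus $\liminf_T\Pi_T^{\rm talk}\ge c$. Lemma 1 at $j=0$ gives $C\le e(0+)$, which completes Part 3.

#### Step 3: The upper bound in Part 1

We tilt the probabilities so that variation becomes drift. Fix $k\le T$ and let $\varepsilon=\frac16\sqrt{k/T}$. Let $s_t\in\{-1,1\}$ be the sign of $\Delta_t$, with $s_t=1$ at zero, and put $b_t=E[s_t\mid h_{t-1}]$. Then
$$L_t=\prod_{j\le t}\frac{1+\varepsilon s_j}{1+\varepsilon b_j}$$
is a positive martingale with mean 1. Let $\tilde{\Pr}$ be the probability with density $L_T$. Since
$$(1+\varepsilon s_t)(\Delta_t-\varepsilon|\Delta_t|)=(1-\varepsilon^2)\Delta_t,$$
the process $P_t-\varepsilon A_t$ is a martingale under $\tilde{\Pr}$.

The identity $(1+\varepsilon b)^2-(1-\varepsilon^2)(1-b^2)=(\varepsilon+b)^2$ gives
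$$E\big[(L_t/L_{t-1})^2\mid h_{t-1}\big]=1+\frac{\varepsilon^2(1-b_t^2)}{(1+\varepsilon b_t)^2}\le\frac1{1-\varepsilon^2}.$$
By Bernoulli's inequality, $EL_T^2\le(1-\varepsilon^2)^{-T}\le(36/35)^k$.

Let $\Lambda=2^k(1-\varepsilon)/(1+\varepsilon)\ge\frac57\,2^k>1$. Let $\zeta$ be the first $t$ with $L_t>\Lambda$, or $T$ if there is none. Then $L_\zeta\le2^k$, and
$$\tilde{\Pr}(L_\zeta>\Lambda)\le\frac{EL_\zeta^2}{\Lambda}\le\frac75\Big(\frac{18}{35}\Big)^k\le\frac{18}{25}.$$
On the complementary event, $\zeta=T$ and $A_\zeta=C$. By optional stopping and (F1),
$$\tfrac7{25}\,\varepsilon C\le\varepsilon\tilde EA_\zeta=\tilde E[P_\zeta-P_0]=E[L_\zeta(v-P_0)]\le2^kH_v(2^{-k}).$$
The same argument applies to $-P$ and $-v$. Hence $C\le\frac{150}7\sqrt{T/k}\;e(2^{-k})$ for every $k$, and $C\le22R_T$.

#### Step 4: The upper bound in Part 2

Assume $C>0$. Represent $P_t-P_0$ as $W_{\tau_t}$ by (F3), and put $\tau=\tau_T$, $\eta=C/T$ and $a=C^2/T$. We show that $\tau$ is rarely much smaller than $a$.

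Let $\psi(y)=y^2$ for $|y|\le\eta$ and $\psi(y)=2\eta|y|-\eta^2$ otherwise. Since $\psi(y)\ge2\eta|y|-\eta^2$ for all $y$,
$$\sum_t\psi(\Delta_t)\ge2\eta C-T\eta^2=a.$$
The derivative $\psi'$ is Lipschitz, with $|\psi'|\le2\eta$ and $\psi''\le2$ almost everywhere. Apply Itô's formula to $\psi(W_s-W_{\tau_{t-1}})$ on each $[\tau_{t-1},\tau_t]$ and sum. This gives
$$\sum_t\psi(\Delta_t)\le N_\tau+\tau,$$
where $N$ is a stochastic integral against $W$ whose integrand is bounded by $2\eta$ and vanishes after $\tau$. On $\{\tau<a\}$ we obtain $a-\tau\le N_\tau=N_a$. Since $EN_a=0$ and $EN_a^2\le4\eta^2a$,
$$E(W_a-W_{\tau\wedge a})^2=E(a-\tau)_+\le\tfrac12E|N_a|\le\eta\sqrt a=a/\sqrt T .$$

By optional stopping, $W_{\tau\wedge a}\preceq W_\tau\preceq v-P_0$. Then (F1) yields
$$\sqrt a\,H_Z(u)=H_{W_a}(u)\le H_v(u)+\tfrac12\sqrt a\,T^{-1/4}.$$
So every equilibrium satisfies
$$\frac{C}{\sqrt T}\Big(H_Z(u)-\tfrac12T^{-1/4}\Big)\le H_v(u).$$
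Letting $T\to\infty$ gives $\limsup_T\Pi_T^{\rm talk}/\sqrt T\le\sigma_v(u)$ for each $u$. ∎

### Proof of Proposition 3

Put $\gamma=\int_0^1Q_x(u)\Phi^{-1}(u)\,du$. We have $H_x'(u)=Q_x(1-u)-\mu_0$ almost everywhere, and $\frac{d}{du}\Phi^{-1}(1-u)=-1/H_Z(u)$. Integration by parts gives $\gamma=\int_0^1\sigma_x(u)\,du$, where the boundary terms vanish by (F1).

#### Step 1: The lower bound

Use the equilibrium from Step 1 of the proof of Proposition 1, with $n=T-2$. Let $Y_j=E[x\mid\xi_1,\dots,\xi_j]$. The informed type earns at least $r\sum_j|Y_j-Y_{j-1}|$, and
$$E\sum_j|Y_j-Y_{j-1}|\ge\sum_jE[\xi_j(Y_j-Y_{j-1})]=E[xS_n]=\int_0^1Q_xQ_{S_n}.$$
The last equality holds because $S_n$ is nondecreasing in $x$. By (F4), the right side is $(\gamma+o(1))\sqrt T$.

#### Step 2: The martingale bound

Let $m_T$ be the supremum of $E\sum_{t\le T}|Y_t-Y_{t-1}|$ over all filtrations $(\mathcal G_t)$ on spaces carrying a copy of $x$, where $Y_t=E[x\mid\mathcal G_t]$. For completeness we prove De Meyer's bound $\limsup_Tm_T/\sqrt T\le\gamma$.

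Let $s_t\in\{-1,1\}$ be the sign of $Y_t-Y_{t-1}$, and put $b_t=E[s_t\mid\mathcal G_{t-1}]$. Take fair signs $\xi_t$ independent of each other and of everything else, and set $N_T=\sum_t(s_t-b_t+b_t\xi_t)$. The summands satisfy the hypotheses of (F4). By the rearrangement inequality,
$$E\sum_t|Y_t-Y_{t-1}|=E[xN_T]\le\int_0^1Q_xQ_{N_T}=(\gamma+o(1))\sqrt T$$
along any sequence of filtrations. This proves the bound.

#### Step 3: The upper bound

Fix an equilibrium and let $K$ be the event that the investor is informed. Put $Y_t=E[x\mid h_t,1_K,r]$. A history containing evidence on $x$ reveals both $K$ and $r$, so $P_t=rY_t$ there. Hence
$$A_T-A_{t_x}\le1_K\,r\sum_t|Y_t-Y_{t-1}|.$$
Given $(1_K,r)$, the variable $x$ has its prior law, so the sum has conditional mean at most $m_T$. Together with (1), this gives
$$\Pi_T^{\rm div}\le P_0+14\,{\rm sd}(v)+\alpha\beta r_0\,m_T.\qquad∎$$

### Proof of Corollaries 1 and 2

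Since $E[v\mid x]=P_0+\alpha\beta r_0(x-\mu_0)$,
$$\alpha\beta r_0(x-\mu_0)\preceq v-P_0.\tag{4}$$

Part 1 of Corollary 1 follows from Propositions 1 and 2. For Part 2, write $Z$ as a sum of $T$ independent $N(0,1/T)$ variables and condition on their signs. This shows that $\sqrt{2/(\pi T)}\,S_T\preceq Z$. By (4) and (2),
$$\Pi_T^{\rm talk}\ge\beta\,{\rm sd}(x)\sqrt{2T/\pi}=\sqrt T\,\beta E|x-\mu_0|.$$
In Part 3, the upper and lower $u$-quantiles of $v-P_0$ have size of order $(\ln(1/u))^{1/a}$ as $u\to0$. So $e(2^{-k})$ is of order $k^{1/a}$, and $R_T$ is of order $T^{1/a}$.

In Part 1 of Corollary 2 we have $v=x$, and Propositions 2 and 3 give the limit. The function $\sigma_x$ is continuous, so its infimum equals its average exactly when it is constant. In Part 2, (4) gives $\sigma_v(u)\ge\alpha\beta r_0\,{\rm sd}(x)$ for all $u$, and the right side is the limit in Proposition 3. ∎

### Proof of Proposition 4

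#### Step 1: An early leak with evidence

The number $(1-q)P_T+qv$ lies between $P_T$ and $v$. Lemma 1 and the equilibria constructed for Proposition 1 therefore remain valid, and those equilibria earn the same profits as before.

Statements (a) and (b) also remain valid. Their proofs use only that deviations ending in full disclosure earn their variation, and that a quiet continuation earns at least its variation through round $T-1$. So the bounds on $EA_T$ are unchanged. The profit is at most $A_T+|v-P_T|$, which adds at most ${\rm sd}(v)$ in expectation.

In the talk regime, the same inequality and the orthogonality of martingale increments give $\Pi_T^{\rm talk}\le{\rm sd}(v)\sqrt{T+1}$. It remains to construct a talk equilibrium with profit of order $\sqrt T$.

#### Step 2: An early leak with talk: the prices

Subtract $P_0$ from all prices and valuations, so that $Ev=0$. Let $\kappa=\inf_u\sigma_v(u)>0$, $n=\lfloor T/2\rfloor$ and $\delta=c/\sqrt T$, where $c>0$ is small and independent of $T$.

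The price follows a simple random walk with step $\delta$ until it has made $n$ rises or $n$ falls. It then stays constant through round $T-1$. Put $X=P_{T-1}$. Then $X$ is symmetric, $Ee^{\lambda X}\le e^{\lambda^2c^2/2}$ for all $\lambda$, $E|X|\le c$, and $A_{T-1}=2n\delta-|X|$.

For parameters $d>0$ and $z$, put $D=|X|+d$. The last report is a sign $s$, with
$$E[s\mid h_{T-1}]=\frac{q(z-X)}{D},\qquad P_T=\frac{X-qz+sD}{1-q}.\tag{5}$$
This gives $E[P_T\mid h_{T-1}]=X$. We choose $d$, $z$ and a number $u$ with $\Pr(v>z)\le u\le\Pr(v\ge z)$ so that $\Pr(s=1)=u$ and $E[P_T1\{s=1\}]=H_v(u)$. By symmetry of $X$, these two conditions read
$$qz\,E[1/D]=2u-1,\tag{6}$$
$$E\big[D-q(X^2+qz^2)/D\big]=2(1-q)H_v(u).\tag{7}$$

The admissible pairs $(z,u)$ form a curve, parametrized continuously by $z-u$. Along it, the left side of (6) minus the right side increases strictly from $-\infty$ to $\infty$. So for each $d$, (6) has a unique solution, which is continuous in $d$.

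At this solution $z$ and $2u-1$ have the same sign. Hence $u\in[u_0,1-u_0]$, where $u_0=\min\{\frac12,\Pr(v\ge0),\Pr(v\le0)\}>0$. It follows that $z$ stays bounded.

Let $d_0=(1-q)\min_{[u_0,1-u_0]}H_v>0$ and take $c<2u_0d_0$. At $d=d_0$, the left side of (7) is at most $d_0+c<2d_0$, so it is below the right side. As $d\to\infty$, the left side tends to infinity and the right side stays bounded. Thus (7) has a solution $d\ge d_0$.

By (6) and Jensen's inequality, $q|z|\le(1-2u_0)(d+c)<d$. So $|q(z-X)|<D$, and (5) defines strictly positive probabilities.

#### Step 3: An early leak with talk: the strategy

Let $V^+$ and $V^-$ have the laws of $Q_v(U)$ for $U$ uniform on $(1-u,1)$ and on $(0,1-u)$, respectively. Then $V^-\le z\le V^+$. Let $P^\pm$ have the law of $P_T$ given $s=\pm1$. By Step 2, $EP^\pm=EV^\pm$. We claim that $P^\pm\preceq V^\pm$ when $c$ is small.

Concavity gives $H_v(uw)\ge uH_v(w)\ge u\kappa H_Z(w)$, so
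$$H_{V^+}(w)=\frac{H_v(uw)-wH_v(u)}{u}\ge\kappa H_Z(w)-\frac{w\,{\rm sd}(v)}{u_0}.$$
Hence there is $w_0\in(0,\frac12]$, depending only on the law of $v$, such that $H_{V^+}\ge\frac\kappa2H_Z$ on $(0,w_0]$. By concavity, $H_{V^+}(w)\ge\frac\kappa2H_Z(w_0)(1-w)$ for $w\ge w_0$.

Given $s=1$, the price $P_T$ is a constant plus $2X_+/(1-q)$, and the conditioning event has probability at least $u_0$. So (F1) gives, with $c'=2c/((1-q)u_0)$,
$$H_{P^+}(w)\le c'w\sqrt{2\ln(1/w)}\quad(w\le w_0),\qquad H_{P^+}(w)\le c'(1-w)\quad(w\ge w_0).$$
The second bound uses $H_Y(w)\le(1-w)EY$ for $Y\ge0$. Thus $H_{P^+}\le H_{V^+}$ for small $c$, uniformly in $T$. The case $s=-1$ is symmetric, and the claim follows from (F2).

By (F2), couple the price path with $v$ so that $E[v\mid\text{path},s]=P_T$ and $s(v-z)\ge0$. The investor draws the path given $v$ and encodes it in words, as in the proof of (2). Any report sequence earns a type with valuation $v$
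$$2n\delta-|X|+|sD+q(v-z)|\le2n\delta+d+q|v-z|,$$
with equality when $s(v-z)\ge0$. So the strategy is optimal, and it earns at least $2n\delta\ge c(T-1)/\sqrt T$. This completes Part 1.

#### Step 4: A late leak

Again normalize $P_0=0$. By the proof of Lemma 1, some type optimally follows a nonincreasing path to a price $-a\le0$ with $v\le-a$. She earns $(1-q)a-qv$. Any report sequence would earn her at least $A_T+q(P_T-v)$. So every sequence satisfies
$$A_T+qP_T\le(1-q)a.$$
Likewise some nondecreasing path ends at a price $b\ge0$, and every sequence satisfies
$$A_T-qP_T\le(1-q)b.$$
Apply the first inequality to the rising path and the second to the falling path, and add. This gives $(1+q)(a+b)\le(1-q)(a+b)$, so $a=b=0$. Adding the two inequalities for an arbitrary sequence then gives $A_T=0$. ∎
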